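\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[height=25.5cm,width=16cm]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mcb}{\mathcal{B}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mcj}{\mathcal{J}}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{\mathfrak{n}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Goodness-of-fit partitions in the plane ---\\ the shape of a typical cell for $p=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
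\maketitle

\begin{abstract}
We study the optimal transport partition, for the Euclidean cost, between a positive Lipschitz density on the unit square and $n$ independent points drawn from it. Hartmann and Schuhmacher proposed this partition as a goodness-of-fit tool in which round cells indicate a good fit.

We show that the cells do not stay round as $n\to\infty$. Up to a vanishing fraction of its mass, a typical cell is a needle of length $n^{-1/2}(\log n)^{5/12+o(1)}$ and width $n^{-1/2}(\log n)^{-5/12+o(1)}$. The logarithm of the transport distance satisfies a central limit theorem with variance $\frac16\log\log n$. The typical distance is thus much smaller than the mean distance, whose exact asymptotics we obtain from the Monge--Amp\`ere equation $\det D^2g=g^{-2}$ on the unit disc. The results also cover a posited density that differs from the true one by $\sqrt{(\log n)/n}$ times a fixed bounded function.
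\vspace*{3mm}

\noindent\textbf{MSC 2020} \, Primary 60D05; Secondary 49Q22, 60F05, 62G30.
\vspace*{1.5mm}

\noindent\textbf{Key words and phrases:} semi-discrete optimal transport; weighted Voronoi tessellation; random matching; Wasserstein metric; log-normal limit.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A natural way to compare a sample with a probability distribution is to move the mass of the distribution to the sample points as cheaply as possible. For probability measures $\mu$ and $\nu$ on $\RR^d$ and $p\ge1$, the minimal cost defines the \emph{Wasserstein distance}
\[
 W_p(\mu,\nu)=\Bigl(\min_\pi\int|x-y|^p\,\pi(dx,dy)\Bigr)^{1/p},
\]
where $\pi$ runs through the couplings of $\mu$ and $\nu$. Suppose that $p=1$, $d\ge2$, that $\mu$ has a density and a finite mean, and that $\nu=\nu_n$ is an empirical measure. Then the optimal coupling is unique and is given by an additively weighted Voronoi tessellation \cite{Geiss,HS}. Each sample point receives a cell of mass $1/n$ that is star-shaped around it. Hartmann and Schuhmacher \cite[Section~6.3]{HS} call this tessellation the \emph{goodness-of-fit partition} and propose to plot it when $d=2$.

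For a planar sample drawn from $\mu$ itself, most of the literature concerns the total cost. Ajtai, Koml\'os and Tusn\'ady \cite{AKT} showed that it has order $\sqrt{(\log n)/n}$ for the uniform distribution on the square. Talagrand \cite[Chapter~4]{Talagrand} asked whether the normalized matching cost converges. For $p=2$ the problem can be linearized to a Poisson equation, as predicted in \cite{CLPS}. This gives $\EE W_2^2(\mu,\nu_n)\sim(\log n)/(4\pi n)$ in the uniform case \cite{AST}, and on closed surfaces it also describes the optimal map \cite{AGT}. For other $p>1$ the cost has been related to a nonlinear Poisson equation \cite{AVT}. These arguments use the strict convexity of the cost.

In this article we determine what a typical cell looks like for $p=1$, when the density is positive and Lipschitz on the unit square. If $X$ has distribution $\mu$ and $T_n$ is the optimal map, Theorem~\ref{thm:cells} gives
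\begin{equation}\label{eq:intro}
 \frac{\log\bigl(\sqrt n\,|X-T_n(X)|\bigr)-\frac5{12}\log\log n}{\sqrt{\frac16\log\log n}}\ \longrightarrow\ \mathcal N(0,1)
\end{equation}
in distribution. It also shows that the bulk of a typical cell has aspect ratio $(\log n)^{5/6+o(1)}$. We are not aware of an earlier result or prediction for these exponents. As a first step we find the limit of $\sqrt{n/\log n}\,W_1(\mu,\nu_n)$ in Theorem~\ref{thm:cost}. Both theorems allow a misspecification of order $\sqrt{(\log n)/n}$.

Several ideas in the proof come from elsewhere. Building a Lipschitz function scale by scale, and stopping when its slope becomes too large, goes back to \cite{AKT}. Our upper bound uses a Bellman function in the spirit of Burkholder \cite{Burkholder}. Homogenization over logarithmically many scales was developed for diffusions in a critical random drift \cite{CMOW,ABK}, where intermittency has also been found \cite{MOW}. The particular difficulty here is that typical cells contribute a vanishing share of the cost. We therefore need estimates that hold locally, with errors that are small relative to the local gain.

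Section~\ref{sec:setting} states the results. Section~\ref{sec:block} treats one block of scales, Section~\ref{sec:local} combines the blocks, and Section~\ref{sec:limits} derives the limit laws. Open questions are collected in Section~\ref{sec:discussion}. We first give some motivation.

\subsection{Why the typical cell?}

A diagnostic plot can be read only if one knows its appearance under the null hypothesis. The rule of thumb in \cite{HS} is that a good fit produces many round cells with their sites near the middle, whereas a cluster of elongated cells is suspicious. The mean transport distance cannot tell us whether this is right for large $n$. It exceeds the spacing $n^{-1/2}$ by a factor $\sqrt{\log n}$, but a few long cells could be responsible for that. Our results show that a vanishing share of the mass does carry the cost, and that almost all cells are elongated nevertheless. The effect grows slowly, since $(\log n)^{5/6}$ is about $5$ for $n=1000$.

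\subsection{Why $5/12$?}

The following heuristic is not used in the proofs. Rescale so that the sample has unit intensity. By duality, we look for a $1$-Lipschitz function that gains as much as possible when integrated against the sampling noise. Let $G(k,q)$ be the best gain per unit area from the scales below $e^k$, for a function with mean slope $q$ in the unit disc. When $k$ is large, one further scale is a small perturbation. The best response to it solves a linear elliptic equation with coefficient matrix $-D_q^2G$, and computing its energy gives
\[
 \partial_kG=\frac1{4\pi\sqrt{\det D_q^2G}},\qquad G(k,q)=\sqrt{\frac k{2\pi}}\,g(q),\qquad \det D^2g=g^{-2}.
\]
As we zoom in on a random point, the local mean slope is a martingale. In the time $-\log k$ it is a diffusion with covariance matrix $\frac12g\,(-D^2g)^{-1}$, which runs for time $\log\log n$ and approaches the unit circle. Near the circle $g\asymp\delta^{3/4}$, where $\delta=1-|q|^2$, and $\log\delta$ has drift $-5/3$ and variance $8/3$ per unit time. Finally, a cell of area $1$ and length $\ell$ has opening angle $\ell^{-2}$, so $\delta\approx\ell^{-4}$. This leads to~\eqref{eq:intro}.

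\section{Optimal transport to a random sample}
\label{sec:setting}

The following assumptions hold throughout. Let $\varrho$ be a strictly positive Lipschitz probability density on $\mcx=[0,1]^2$, and let $Y_1,\dots,Y_n$ be independent with density $\varrho$. Let $h$ be a bounded measurable function on $\mcx$ with integral zero. We set
\[
 \eps_n=\sqrt{\frac{\log n}{4\pi n}},\qquad \mu_n(dx)=\bigl(\varrho(x)+\eps_nh(x)\bigr)\,dx,\qquad \nu_n=\frac1n\sum_{j=1}^n\delta_{Y_j}.
\]
Thus $\mu_n$ is the posited distribution and $h=0$ is the null hypothesis. We always take $n$ large. Constants $c,C>0$, including those implicit in $O(\cdot)$ and $\asymp$, depend at most on $\varrho$ and~$h$.

By \cite[Theorems~1--3]{HS} there are weights $w_1,\dots,w_n$ such that the a.e.\ unique optimal map $T_n$ from $\mu_n$ to $\nu_n$ sends the cell
\[
 C_j=\{x\in\mcx: |x-Y_j|-w_j=U_n(x)\},\qquad U_n(x)=\min_l\bigl(|x-Y_l|-w_l\bigr),
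\]
to $Y_j$. We normalize the weights by $U_n(0)=0$. By the triangle inequality, $C_j$ is star-shaped around $Y_j$ and $U_n(x)-U_n(T_n(x))=|x-T_n(x)|$. Hence $U_n$ maximizes $\int f\,d(\mu_n-\nu_n)$ over $1$-Lipschitz functions $f$, and the maximum is $W_1(\mu_n,\nu_n)$.

\begin{theorem}\label{thm:cells}
In the above setting the following hold.
\begin{enumerate}[label=\alph*)]
\item For every $t\in\RR$,
\[
 \mu_n\Bigl\{x:\ \log\bigl(\sqrt n\,|x-T_n(x)|\bigr)\le\tfrac5{12}\log\log n+t\sqrt{\tfrac16\log\log n}\Bigr\}\longrightarrow\Phi(t)
\]
in probability, where $\Phi$ is the standard normal distribution function.
\item Let $\eta>0$. With probability tending to one, all but $\eta n$ of the cells $C_j$ have at least the fraction $1-\eta$ of their mass in a rectangle centered at $Y_j$ with side lengths
\[
 n^{-1/2}(\log n)^{5/12+\eta}\qquad\text{and}\qquad n^{-1/2}(\log n)^{-5/12+\eta}.
\]
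\end{enumerate}
\end{theorem}

Every cell has area of order $1/n$, so neither exponent in b) can be lowered.

To describe the cost, let $z\colon[0,\infty)\to[0,\infty)$ be the analytic solution of
\begin{equation}\label{eq:ode}
 z'=s^2+\frac sz,\qquad z(s)\sim s\ \text{ as }s\to0,
\end{equation}
and define a radial function $g$ on the closed unit disc by
\begin{equation}\label{eq:gdef}
 g(q)=\frac{r(s)}{z(s)}\quad\text{if}\quad |q|=r(s):=\exp\Bigl(-\int_s^\infty\frac{t\,dt}{z(t)^2}\Bigr),
\end{equation}
extended by continuity to $|q|\in\{0,1\}$. We show in the appendix that $g$ is well defined, is strictly concave, vanishes on the unit circle and satisfies $\det D^2g=g^{-2}$.

\begin{theorem}\label{thm:cost}
The functional
\[
 \mcj(v)=\int_\mcx\bigl(\sqrt\varrho\;g(\nabla v)+hv\bigr)\,dx
\]
has a unique maximizer $v_*$ among the $1$-Lipschitz functions on $\mcx$ with $v(0)=0$. We have $W_1(\mu_n,\nu_n)/\eps_n\to\mcj(v_*)$ in $L^1$, and $\sup_\mcx|U_n-v_*|\to0$ in probability. In particular, for $h=0$,
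\[
 \EE\,W_1(\mu_n,\nu_n)\sim g(0)\,\sqrt{\frac{\log n}{4\pi n}}\ \int_\mcx\sqrt\varrho\;dx .
\]
\end{theorem}

\begin{remark}
Numerical integration of~\eqref{eq:ode} gives $g(0)\approx0.85$. For $0<\eta<1/12$, the two theorems show that the mass moved farther than $n^{-1/2}(\log n)^{5/12+\eta}$ tends to zero in probability, while its share of the cost tends to one.
\end{remark}

For $|q|<1$ and $\zeta\in\RR^2$ we write
\begin{gather*}
 \delta(q)=1-|q|^2,\qquad \lambda(q)=\log\delta(q),\qquad H(q)=-D^2g(q),\\
 |\zeta|_q^2=\zeta\cdot H(q)\zeta\,/\,g(q),\qquad \Sigma(q)=\tfrac12g(q)H(q)^{-1}.
\end{gather*}
The next lemma is proved in the appendix.

\begin{lemma}\label{lem:g}
The function $g$ is radially decreasing and H\"older continuous. In the open disc it is analytic, $H$ is positive definite, $\det H=g^{-2}$, and the following hold.
\begin{enumerate}[label=\alph*)]
\item $g\asymp\delta^{3/4}$ and $|\zeta|_q^2\asymp|\zeta|^2/\delta(q)+(q\cdot\zeta)^2/\delta(q)^2$.
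\item For $1\le k\le3$, the $k$-th derivatives of $g$ and $\lambda$ at $q$ in direction $\zeta$ are $O(g(q)|\zeta|_q^k)$ and $O(|\zeta|_q^k)$, respectively. There is a $c_0>0$ such that $|\zeta|_q\le c_0$ implies $\frac12\le\delta(q+\zeta)/\delta(q)\le2$ and $|\cdot|_{q+\zeta}\asymp|\cdot|_q$.
\item $\frac12\tr(\Sigma\,D^2\lambda)=-\frac53+O(g)$ and $\nabla\lambda\cdot\Sigma\nabla\lambda=\frac83+O(g)$.
\end{enumerate}
\end{lemma}

We record two consequences. Write $|B|$ for the area of a set $B$ and $[F]_B$ for the average of $F$ over $B$. If $f$ is $1$-Lipschitz and $q=[\nabla f]_B$ has $|q|<1$, then
\begin{equation}\label{eq:slope}
 \bigl[\,|\nabla f-q|^2\bigr]_B\le\delta(q),\qquad \bigl[\,|\nabla f-q|_q\bigr]_B\le C .
\end{equation}
The first bound is the variance formula. The second follows from it and part a), because $q\cdot(\nabla f-q)$ has mean zero and is at most $\delta(q)$.

Next, put $\omega(t)=\min(t,t^2)$ and, for $|q+\zeta|\le1$,
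\[
 \Psi_q(\zeta,V)=g(q)+\nabla g(q)\cdot\zeta-g(q+\zeta)-V\cdot H(q)\zeta+\tfrac12V\cdot H(q)V .
\]
Then
\begin{align}
 \Psi_q(\zeta,V)&=g(q)\bigl(\tfrac12|\zeta-V|_q^2+O(|\zeta|_q^3)\bigr)&&\text{if }|\zeta|_q\le c_0,\label{eq:psi1}\\
 \Psi_q(\zeta,V)&\ge g(q)\bigl(c\,\omega(|\zeta-V|_q)-C|V|_q^3\bigr)&&\text{if }|V|_q\le c.\label{eq:psi2}
\end{align}
Here \eqref{eq:psi1} is Taylor's formula. It implies \eqref{eq:psi2} when $|\zeta-V|_q$ is at most a small constant. Convexity in $\zeta$ extends the bound along the rays starting at $V$.

\section{The gain from a block of scales}
\label{sec:block}

\subsection{Scales and negligible errors}

From now on we dilate $\mcx$ to $\Lambda=[0,\sqrt n]^2$. We keep the names $\varrho$, $h$, $Y_j$ and $T_n$, so that the sample has intensity $\varrho$. Put
\[
 \xi(f)=\int_\Lambda f\varrho\,dx-\sum_jf(Y_j),\qquad \xi'(f)=\xi(f)+\eps_n\int_\Lambda fh\,dx,
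\]
and
\[
 N=\lfloor\log_4n\rfloor,\quad L=\log N,\quad m=\lceil L^2\rceil,\quad i_0=\lceil L^3\rceil,\quad I=\lfloor N^{1/3}\rfloor,\quad\kappa=1-N^{-20}.
\]
Note that $L=\log\log n+O(1)$. A function on $\RR^2$ is \emph{admissible} if it is $\kappa$-Lipschitz. The function
\[
 u(x)=\kappa\sqrt n\,U_n(x/\sqrt n)
\]
maximizes $\xi'$ among admissible functions. The factor $\kappa$ ensures that, for all slopes $q$ that occur, $g(q)$ and the eigenvalues of $H(q)$ lie between $N^{-C}$ and $N^C$.

For an integer $k\le N$, let $\mcd_k$ be the partition of $\Lambda$ into $4^{N-k}$ equal squares. Their side length lies in $[2^k,2^{k+1})$. Let $E_k$ be the operator that averages over these squares, and let $E_k\xi$ be the function equal to $\xi(\one_D)/|D|$ on $D\in\mcd_k$. For $i_0\le i\le I$ define
\[
 k_i=\bigl\lfloor(N-3m)(i/I)^3\bigr\rfloor,\qquad \mcb_i=\mcd_{k_i+2m},\qquad s_i=2^{k_i+3m},\qquad a_i=\Bigl(\frac{\bar\varrho\,k_i\log2}{2\pi}\Bigr)^{1/2}.
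\]
Here $\bar\varrho=E_{k_I+2m}\varrho=\varrho+O(2^{-m})$ is constant on every square of every $\mcb_i$. We have
\[
 k_i-k_{i-1}\asymp i^2\gg m,\qquad k_i/k_{i-1}=1+3/i+O(i^{-2}),\qquad a_i\asymp i^{3/2}.
\]
The local mean slope of $f$ and its gain from the scales below $2^{k_i}$ are
\[
 q_i(f)=E_{k_i+2m}\nabla f,\qquad S_i(f,B)=\frac1{|B|}\,\xi\bigl(\one_B(f-E_{k_i}f)\bigr),
\]
where $B$ is a union of squares of $\mcb_i$. We also fix a smooth probability density supported in the unit disc, and let $\vartheta_i$ be its dilation to radius $s_i$.

A nonnegative quantity is \emph{negligible} if its expectation is $O(N^{-a})$ for every fixed $a$, uniformly in the square and the level concerned. An example is $N^C2^{-cm}$. The symbol $\negl$ denotes a negligible random variable that may change from line to line. It may depend on the square, but \emph{never on the function $f$ or the slope $q$}. Our estimates therefore apply to functions that depend on the sample. Averages of negligible variables are negligible, and so are sums of $N^C$ of them.

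\begin{lemma}\label{lem:noise}
Let $f,f'$ be deterministic bounded functions supported in a square of $\mcb_I$.
\begin{enumerate}[label=\alph*)]
\item $\EE\,\xi(f)^2=(\bar\varrho+O(2^{-m}))\norm f_2^2$.
\item If $\norm f_2\le\sigma\le N^C$ and $\norm f_\infty\le\sigma/L$, then $(|\xi(f)|-L\sigma)_+^4$ is negligible.
\item If $ff'=0$, then $|\Cov(\xi(f)^2,\xi(f')^2)|\le C2^{-m}\norm f_2^2\norm{f'}_2^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\EE\,\xi(f)^2=\int f^2\varrho-n^{-1}(\int f\varrho)^2$. The square has area $4^{-m}n$, so the last term is $O(4^{-m}\norm f_2^2)$. This proves a). Bernstein's inequality gives $\PP(|\xi(f)|>t\sigma)\le2e^{-cLt}$ for $t\ge L$, which proves b).

For c), let $A,A'$ be $f(Y_1),f'(Y_1)$ minus their means $\alpha,\alpha'$. The covariance equals $n\Cov(A^2,A'^2)+2n(n-1)(\EE AA')^2$. Since $AA'=\alpha\alpha'-\alpha'f(Y_1)-\alpha f'(Y_1)$, the first term is $O(n^{-1}\norm f_2^2\norm{f'}_2^2)$. Moreover $n|\EE AA'|=n|\alpha\alpha'|\le C4^{-m}\norm f_2\norm{f'}_2$.
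\end{proof}

\begin{lemma}\label{lem:crude}
\begin{enumerate}[label=\alph*)]
\item Let $B\in\mcb_i$. If $f$ is $2$-Lipschitz and $[\,|\nabla f-q|^2]_B\le2^{-m/3}$ for some $|q|\le1$, then $|S_i(f,B)|\le\negl$.
\item The supremum of $|\xi(E_{k_I}f)|/n$ over admissible $f$ has expectation $O(m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For every $k$ we have $\EE(E_k\xi)^2\le C4^{-k}$. By Poincar\'e's inequality,
\[
 |B|^{-1}\bigl|\xi\bigl(\one_B(E_kf-E_{k+1}f)\bigr)\bigr|\le C2^k\,[(E_k\xi)^2]_B^{1/2}\,[\,|\nabla f|^2]_B^{1/2}.
\]
Taking $B=\Lambda$, summing over $k_I\le k<N$ and using $\xi(1)=0$ gives b). For a), apply the inequality to $f-q\cdot x$ and sum over $-m\le k<k_i$. What remains of this function after subtracting its $E_{-m}$-average is $O(2^{-m})$ uniformly, so it contributes at most $\negl$. Finally, for either coordinate function $x_l$ we have $\EE\,S_i(x_l,B)^2\le C4^{k_i}/|B|\le C4^{-2m}$.
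\end{proof}

\subsection{One block}

We now find the best response to the noise between the scales $2^{k_{i-1}}$ and $2^{k_i}$. It is essential that the main error term in part c) is proportional to $g(q)$.

\begin{proposition}\label{prop:block}
Let $i_0<i\le I$, $B\in\mcb_i$ and $|q|\le\kappa$. There is a random smooth function $\varphi=\varphi_{B,q}$, compactly supported in the interior of $B$, such that the following hold for $V=V_{B,q}:=q_{i-1}(\varphi)$.
\begin{enumerate}[label=\alph*)]
\item $|\nabla\varphi|_q\le CLi^{-1/2}$ and $|D^2\varphi|\le C/s_{i-1}$ everywhere.
\item For every symmetric matrix $A$ with $|\zeta\cdot A\zeta|\le|\zeta|_q^2$ for all $\zeta$,
\[
 [V\cdot AV]_B=\frac3i\tr(A\Sigma(q))+O(i^{-2}+\negl).
\]
\item For every admissible $f$ with $[\nabla f]_B=q$,
\[
 S_i(f,B)-S_{i-1}(f,B)=a_{i-1}\bigl[V\cdot H(q)(q_{i-1}(f)-q)\bigr]_B+O(L^2g(q)+\negl).
\]
\end{enumerate}
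\end{proposition}

\begin{proof}
We carry out the construction for the points of a fixed $N^{-30}$-net of $\{|q|\le\kappa\}$ with at most $N^C$ elements, and add up their negligible errors. For any other $q$ we use the function and the kernels of the nearest net point. By Lemma~\ref{lem:g}\,b), this changes $g$ and the quadratic forms $H$ and $\Sigma$ by factors $1+O(N^{-10})$, which the error terms absorb. We may thus treat $q$ as deterministic. We abbreviate $g=g(q)$, $H=H(q)$ and $a=a_{i-1}$.

Let $2B$ and $3B$ be the concentric dilates of $B$. For random fields we write $F\approx F'$ if $|B|^{-1}\int_{3B}|F-F'|^2$ is negligible.

\emph{Step 1: a flux for the noise.} The matrix $M=gH$ has determinant $1$. Put
\[
 |y|_*=(y\cdot M^{-1}y)^{1/2},\qquad K(y)=-\frac{y}{2\pi|y|_*^2},\qquad K_r=K\,\one_{\{|y|_*>r\}}.
\]
The area-preserving map $M^{-1/2}$ turns $K$ into the gradient of the logarithmic potential. Hence, for compactly supported Lipschitz $f$ and for $r<R$,
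\begin{equation}\label{eq:kernel}
 f(y)=\int K(x-y)\cdot\nabla f(x)\,dx,\qquad \int_{r<|y|_*<R}KK^\top dy=\frac{\log(R/r)}{4\pi}\,M .
\end{equation}
By the Cauchy--Schwarz inequality, all vectors $J,\zeta$ satisfy
\begin{equation}\label{eq:dual}
 |J\cdot\zeta|\le g\,|J|_*\,|\zeta|_q .
\end{equation}
Let $P=\one_B(E_{k_{i-1}}-E_{k_i})$, which is an orthogonal projection, and let $J(x)=\xi(PK(x-\cdot))$. Given an admissible $f$, choose a $C$-Lipschitz function $f_0$ supported in $3B$ that equals $f-q\cdot x$ plus a constant on $2B$. Lemma~\ref{lem:crude}\,a) disposes of the linear part, and \eqref{eq:kernel} gives
\begin{equation}\label{eq:rep}
 S_i(f,B)-S_{i-1}(f,B)=\frac1{|B|}\int_{3B}J\cdot\nabla f_0\,dx+O(\negl).
\end{equation}

We split $K$ at the radii $r_1=2^{k_{i-1}-m}$, $r_2=2^{k_{i-1}+4m}$, $r_3=2^{k_i-m}$ and $r_4=2^{k_i+m}$. The core and the edges are
\[
 K^\circ=K_{r_2}-K_{r_3},\qquad K^e=(K_{r_1}-K_{r_2})+(K_{r_3}-K_{r_4}).
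\]
Direct integration gives
\begin{equation}\label{eq:modulus}
 \norm{K-K_r}_1\le N^Cr,\qquad \norm{K_r(\cdot+y)-K_r}_2^2\le N^C|y|/r .
\end{equation}
Any function $F$ satisfies
\[
 \norm{E_kF}_{L^2(B)}\le2^{-k}\norm F_1,\qquad \norm{F-E_kF}_{L^2(B)}\le C\sup_{|y|\le2^{k+2}}\norm{F(\cdot+y)-F}_2 .
\]
Thus, with all kernels evaluated at $x-\cdot$, the functions $P(K-K_{r_1})$, $PK_{r_4}$ and $PK^\circ-\one_BK^\circ$ have negligible $L^2$-norm, uniformly in $x$. By Lemma~\ref{lem:noise}\,a),
\[
 J\approx J^\circ+J^e,\qquad\text{where}\quad J^\circ(x)=\xi(\one_BK^\circ(x-\cdot)),\quad J^e(x)=\xi(PK^e(x-\cdot)).
\]
Measured in $|\cdot|_*$, the kernels $K^\circ$ and $PK^e$ have $L^2$-norms $O(i)$ and $O(L)$ by \eqref{eq:kernel}. Both are bounded by $CL2^{-k_{i-1}}$; for $PK^e$ this holds because it is constant on the squares of $\mcd_{k_{i-1}}$. Lemma~\ref{lem:noise}\,b) therefore gives
\begin{equation}\label{eq:tails}
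 (|J^\circ|_*-CLi)_+\approx0,\qquad (|J^e|_*-CL^2)_+\approx0 .
\end{equation}
Both fields vanish at distance more than $N^Cr_4$ from $B$. This distance is a negligible fraction of the side of $B$, so their restrictions to $3B\setminus B$ are $\approx0$. Using \eqref{eq:dual} and \eqref{eq:slope} for $J^e$, we obtain from \eqref{eq:rep} that
\begin{equation}\label{eq:rep2}
 S_i(f,B)-S_{i-1}(f,B)=[J^\circ\cdot(\nabla f-q)]_B+O(L^2g+\negl).
\end{equation}

\emph{Step 2: the function $\varphi$.} Let $\psi(x)=\xi(\one_B\Gamma(x-\cdot))$, where
\[
 \Gamma(y)=\frac g{2\pi a}\min\Bigl\{\log_+\frac{r_3}{|y|_*},\ \log\frac{r_3}{r_2}\Bigr\}.
\]
Then $aH\nabla\psi=J^\circ$, $|\nabla\psi|_q=|J^\circ|_*/a$ and $\EE\,\psi(x)^2\le N^Cr_3^2$. By \eqref{eq:tails} we have $(|\nabla\psi|_q-\alpha/2)_+\approx0$ for a suitable $\alpha=CLi^{-1/2}$.

We apply Lipschitz truncation as in \cite{AF}, measuring distances and balls in the norm dual to $|\cdot|_q$. Let $B'$ be $B$ without a boundary strip of Euclidean width $2s_{i-1}$. Let $G$ be the set of $x\in B'$ at which the Hardy--Littlewood maximal function of $|\nabla\psi|_q$ is at most $\alpha$ and $|\psi(x)|\le\alpha\dist(x,\RR^2\setminus B')$. By the maximal theorem and Chebyshev's inequality, $|B\setminus G|/|B|$ is negligible.

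The function equal to $\psi$ on $G$ and to $0$ outside $B'$ is $C\alpha$-Lipschitz in the dual norm. Extend it to a function $\tilde\psi$ on $\RR^2$ with the same Lipschitz constant, and put $\varphi=\vartheta_{i-1}*\tilde\psi$. Then a) holds. We have $\nabla\tilde\psi=\nabla\psi$ a.e.\ on $G$, so $\nabla\tilde\psi\approx\nabla\psi$. Since $s_{i-1}=2^{-m}r_2$, \eqref{eq:modulus} gives $\vartheta_{i-1}*\nabla\psi\approx\nabla\psi$. Also $|V-\nabla\varphi|\le C2^{-m}$ by a). Altogether $V\approx\nabla\psi$.

\emph{Step 3: conclusion.} We may now replace $J^\circ$ by $aHV$ in \eqref{eq:rep2}. As $V$ is constant on the squares of $\mcb_{i-1}$, this proves c).

For $x\in B$ at distance more than $2^{k_i}$ from $\partial B$, Lemma~\ref{lem:noise}\,a) and \eqref{eq:kernel} show that, up to a negligible error,
\[
 \EE\,\nabla\psi(x)\nabla\psi(x)^\top=\frac{\bar\varrho\,\log(r_3/r_2)}{4\pi a^2}\,gH^{-1}=\frac{k_i-k_{i-1}-5m}{k_{i-1}}\,\Sigma(q).
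\]
The last fraction is $3/i+O(i^{-2})$. For all but a negligible fraction of the pairs $x,x'\in B$, the kernels $K^\circ(x-\cdot)$ and $K^\circ(x'-\cdot)$ have disjoint supports. By Lemma~\ref{lem:noise}\,b) and c), the average $[(e\cdot\nabla\psi)^2]_B$ thus has negligible variance for each unit vector $e$. Polarization and $V\approx\nabla\psi$ give b).
\end{proof}

Parts a) and c), together with \eqref{eq:slope}, give the rough bound
\begin{equation}\label{eq:rough}
 |S_i(f,B)-S_{i-1}(f,B)|\le CLi\,g(q)+\negl .
\end{equation}
Part b) gives $\frac12a_{i-1}[V\cdot H(q)V]_B=(a_i-a_{i-1})g(q)+O(g(q)+\negl)$. Since $q_{i-1}(f)-q$ has mean zero on $B$, we can therefore rewrite c) as
\begin{equation}\label{eq:bellman}
\begin{split}
 S_i(f,B)-S_{i-1}(f,B)={}&a_ig(q)-a_{i-1}[g(q_{i-1}(f))]_B\\
 &-a_{i-1}[\Psi_q(q_{i-1}(f)-q,V)]_B+O(L^2g(q)+\negl).
\end{split}
\end{equation}

\subsection{The smallest scales}

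At the scale of single points the noise is no longer light-tailed. We deal with this by shifting and spreading each point in the direction of the mean slope.

\begin{lemma}\label{lem:bottom}
For $B\in\mcb_{i_0}$ and admissible $f$ with $[\nabla f]_B=q$, we have $S_{i_0}(f,B)\le L^6g(q)+\negl$.
\end{lemma}
\begin{proof}
Put $k=k_{i_0}\asymp L^9$ and $P=\one_B(\mathrm{Id}-E_k)$. Let $\ell=\delta(q)^{-1/4}$, let $e$ be a unit vector with $q=|q|e$, and let $\gamma$ be the uniform distribution on
\[
 \{se+te^\perp:\ \ell\le s\le2\ell,\ 0\le t\le1/\ell\}.
\]
As before, $\gamma$ and $K$ are in fact taken at the net point nearest to $q$. Define
\[
 f^\gamma(x)=\int f(x+y)\,\gamma(dy),\qquad \beta(x)=\int\bigl(f(x+y)-f(x)-q\cdot y\bigr)\,\gamma(dy).
\]
On the support of $\gamma$ we have $|y|-q\cdot y\le\beta_0:=4\delta(q)^{3/4}$. Hence $0\le\beta_0-\beta\le N^C$. Also $[\beta]_B=O(\ell^2|B|^{-1/2})$ is negligible. Since $P$ annihilates constants and the sample points enter $\xi$ with a negative sign,
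\[
 \xi(Pf)-\xi(Pf^\gamma)=\xi(P(\beta_0-\beta))\le\int_B(\beta_0-\beta)(\varrho-E_k\xi)\,dx\le|B|\,(Cg(q)+\negl).
\]

We estimate $\xi(Pf^\gamma)$ as in Step~1, with $K*\gamma$ in place of $K$. For $r=2^{k+m}$, the part $P(K_r*\gamma)$ has negligible $L^2$-norm by \eqref{eq:modulus}. By Lemma~\ref{lem:g}\,a), the support of $\gamma$, which has area $1$, lies in $\{|y|_*\le C\}$. The remaining kernel $(K-K_r)*\gamma$ is therefore bounded by $C/(1+|y|_*)$ in the norm $|\cdot|_*$, and it vanishes for $|y|_*>2r$. After applying $P$, it has supremum $O(1)$ and $L^2$-norm $O(\sqrt k)$. By Lemma~\ref{lem:noise}\,b), the corresponding field satisfies $(|J|_*-CL\sqrt k)_+\approx0$, and it is $\approx0$ outside $B$. Now \eqref{eq:dual} and \eqref{eq:slope} give $|\xi(Pf^\gamma)|\le|B|\,(CL^{11/2}g(q)+\negl)$.
\end{proof}

\section{Optimal potentials via local comparison}
\label{sec:local}

For admissible $f$ and $i_0<j\le I$, let $V_j(f)$ be the field equal to $V_{B,[\nabla f]_B}$ on each $B\in\mcb_j$. Then
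\[
 D_j(f)=q_{j-1}(f)-q_j(f)-V_j(f)
\]
measures how far $f$ is from the best response in block $j$. For $B\in\mcb_i$ we define the \emph{deficit}
\[
 \Delta_i(f,B)=\sum_{i_0<j<i}j^{3/2}\bigl[g(q_j(f))\,\omega\bigl(|D_j(f)|_{q_j(f)}\bigr)\bigr]_B .
\]

\begin{proposition}\label{prop:two}
Let $i_0<i\le I$.
\begin{enumerate}[label=\alph*)]
\item For every admissible $f$ and every $B\in\mcb_i$,
\[
 S_i(f,B)\le a_{i-1}[g(q_{i-1}(f))]_B-c\,\Delta_i(f,B)+CL^3i\,g([\nabla f]_B)+\negl .
\]
\item For every admissible $v$ with $|D^2v|\le C/s_{i-1}$ there is an admissible $\hat v$ with $|\hat v-v|\le s_{i-1}$ such that, for every $B\in\mcb_i$,
\[
 S_i(\hat v,B)\ge a_{i-1}[g(\nabla v)]_B-CL^3i\,g([\nabla v]_B)-N^{-6}-\negl .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
a) We use \eqref{eq:rough} for block $i$ and Lemma~\ref{lem:bottom} for the smallest scales. For $i_0<j<i$ we average \eqref{eq:bellman} over the squares of $\mcb_j$ in $B$, and sum over $j$. The first two terms on the right telescope. We bound $\Psi$ by \eqref{eq:psi2}, noting that $a_{j-1}|V_j|_{q_j}^3\le CL^3$. By concavity $[g(q_j(f))]_B\le g([\nabla f]_B)$, so the errors add up to the stated amount.

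b) Start with $v_{i-1}=v$. For $j=i-1,\dots,i_0+1$, obtain $v_{j-1}$ from $v_j$ by adding $\varphi_{B',q}$ on every $B'\in\mcb_j$ whose slope $q=[\nabla v_j]_{B'}$ satisfies $\delta(q)\ge N^{-10}$. Call these squares active, and put $\hat v=v_{i_0}$. Summing geometric series gives $|\hat v-v|\le s_{i-1}$ and $|D^2v_j|\le C/s_j$. In particular $\nabla v_j=q+O(2^{-m})$ on $B'$. By Proposition~\ref{prop:block}\,a) and Lemma~\ref{lem:g}\,b), we have $\delta(\nabla v_{j-1})\ge N^{-10}/2$ on active squares. On the other squares nothing changes, so every $v_j$ is admissible.

The added functions have compact support in their squares, so $q_j(\hat v)=q_j(v_j)$. We again sum \eqref{eq:bellman}, now for $\hat v$ and using \eqref{eq:psi1}. On an active square the increment of the slope is $V+O(2^{-m})$, and hence $a_{j-1}\Psi\le CL^3g(q)$. On an inactive square it is $O(2^{-m})$, and hence $a_{j-1}\Psi\le Ca_{j-1}g(q)\le CN^{-7}$. The last term of the telescoping sum is $a_{i_0}[g(q_{i_0}(\hat v))]_B\le L^6g([\nabla v]_B)$. Finally $|S_{i_0}(\hat v,B)|\le\negl$ by Lemma~\ref{lem:crude}\,a), and block $i$ is covered by \eqref{eq:rough}.
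\end{proof}

We want to compare $u$ with such a function inside a single square. A cutoff function would violate the Lipschitz constraint, so we use the following device instead.

\begin{lemma}\label{lem:glue}
Let $B$ be a square of side $b$, and let $f$ be admissible with $|f-u|\le\theta b$ on $B$, where $\theta\le1$. There is an admissible $\tilde f$ that equals $u$ outside $B$ and satisfies $|\tilde f-u|\le|f-u|$ and $[\,|\nabla\tilde f-\nabla f|^2]_B\le C\sqrt\theta$.
\end{lemma}
\begin{proof}
By scaling we may take $\kappa=1$. On $B$ put
\[
 u^+(x)=\min_{y\in\partial B}\bigl(u(y)+|x-y|\bigr),\qquad u^-(x)=\max_{y\in\partial B}\bigl(u(y)-|x-y|\bigr),
\]
and $\tilde f=\max(u^-,\min(f,u^+))$. Since $u^-\le u\le u^+$ with equality on $\partial B$, only the gradient bound needs proof.

Let $F=(f-u^+)_+\le\theta b$ and $d(x)=\dist(x,\partial B)$. As $|\nabla u^+|=1\ge|\nabla f|$ a.e., we have $|\nabla F|^2\le-2\nabla u^+\cdot\nabla F$. The distributional Laplacian of $u^+$ is at most $1/d$, because $u^+$ is a minimum of functions with this property. Testing with $dF\ge0$, which vanishes on $\partial B$, gives
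\[
 \int_Bd\,|\nabla F|^2\le-2\int_B\nabla u^+\cdot\nabla(dF)+2\int_BF\,\nabla u^+\cdot\nabla d\le4\int_BF\le4\theta b^3 .
\]
We use this where $d>\sqrt\theta\,b$, and $|\nabla F|\le2$ elsewhere, to get $[\,|\nabla F|^2]_B\le C\sqrt\theta$. The same argument applies to $(u^--f)_+$, and $f-\tilde f$ is the difference of these two functions.
\end{proof}

Let $B\in\mcb_i$ with $i>i_0$, and let $f$ be admissible with $|f-u|\le2s_{i-1}$. Then the lemma applies with $\theta=2^{-m}$, and
\begin{equation}\label{eq:transfer}
 0\le|B|^{-1}\xi'(u-\tilde f)=S_i(u,B)-S_i(f,B)+O(\negl).
\end{equation}
The inequality is the optimality of $u$. For the equality, note that $|S_i(f-\tilde f,B)|\le\negl$ by Lemma~\ref{lem:crude}\,a). The larger scales and $h$ contribute at most $2s_{i-1}[\,|E_{k_i}\xi|+\eps_n|h|\,]_B$, which is negligible.

We base the competitor on $v=\vartheta_{i-1}*u$. This function is admissible, with $|v-u|\le s_{i-1}$ and $|D^2v|\le C/s_{i-1}$. At the points of $B$ farther than $2s_{i-1}$ from $\partial B$ we have
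\begin{equation}\label{eq:moll}
 \nabla v=\vartheta_{i-1}*q_{i-1}(u)+O(2^{-m}),
\end{equation}
because the squares of $\mcb_{i-1}$ have side $O(2^{-m}s_{i-1})$. The other points form a negligible fraction of $B$. As $g$ is concave and H\"older continuous, it follows that for $0\le t\le1$,
\begin{equation}\label{eq:jensen}
 [g(t\nabla v)]_B\ge[g(t\,q_{i-1}(u))]_B-\negl,\qquad g([\nabla v]_B)\le g([\nabla u]_B)+\negl .
\end{equation}

\begin{proposition}\label{prop:deficit}
For $i_0<i\le I$ and $B\in\mcb_i$,
\[
 \Delta_i(u,B)\le CL^3i\,g([\nabla u]_B)+CN^{-6}+\negl .
\]
\end{proposition}
\begin{proof}
Apply \eqref{eq:transfer} to $f=\hat v$. Bound $S_i(u,B)$ from above and $S_i(\hat v,B)$ from below by Proposition~\ref{prop:two}, and compare the leading terms by \eqref{eq:jensen}.
\end{proof}

\section{Limit laws}
\label{sec:limits}

Let $X$ be uniform on $\Lambda$ and independent of the sample. We write $q_j$, $V_j$ and $D_j$ for the values at $X$ of $q_j(u)$, $V_j(u)$ and $D_j(u)$. Let $\mcf_j$ be generated by the sample and the square of $\mcb_j$ that contains $X$. These $\sigma$-fields increase as $j$ decreases. Both $V_j$ and $D_j$ are $\mcf_{j-1}$-measurable and have conditional mean zero given $\mcf_j$.

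\subsection{The cost}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The normalized $1$-Lipschitz functions on $\mcx$ form a compact set under uniform convergence. On this set $\mcj$ is strictly concave and upper semicontinuous. So $v_*$ exists, is unique, and is the limit of every maximizing sequence.

In this proof $o(1)$ denotes terms that tend to zero in $L^1$. We have $\xi'(u)=\kappa n^{3/2}W_1(\mu_n,\nu_n)$, $\sqrt n\,\eps_n\asymp I^{3/2}$ and $a_{I-1}=\sqrt n\,\eps_n(\sqrt\varrho+o(1))$. By Lemma~\ref{lem:crude}\,b), $\xi(f)/n$ equals the average of $S_I(f,B)$ over $B\in\mcb_I$ up to $o(1)\,I^{3/2}$, uniformly in admissible $f$. Put
\[
 G_n(t)=\bigl[\sqrt\varrho\;g(t\,q_{I-1}(u))\bigr]_\Lambda+t\int_\mcx hU_n\,dx,
\]
and let $v_n$ be $\vartheta_{I-1}*u$ scaled back to $\mcx$, so that $v_n-U_n\to0$ uniformly. Proposition~\ref{prop:two}\,a) and \eqref{eq:jensen} give
\begin{equation}\label{eq:upper}
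 W_1(\mu_n,\nu_n)/\eps_n\le G_n(1)+o(1),\qquad G_n(t)\le\mcj(tv_n)+o(1)\le\mcj(v_*)+o(1).
\end{equation}
Conversely, let $v_0$ be a fixed smooth function with bounded second derivatives and Lipschitz constant less than $1$. Proposition~\ref{prop:two}\,b), applied to $\sqrt n\,v_0(\cdot/\sqrt n)$, gives $W_1(\mu_n,\nu_n)/\eps_n\ge\mcj(v_0)-o(1)$. By extending, mollifying and shrinking $v_*$, we can make $\mcj(v_0)$ arbitrarily close to $\mcj(v_*)$. This proves the convergence of the cost. It also shows that $\mcj(v_n)\to\mcj(v_*)$ in probability, and hence that $U_n\to v_*$. For $h=0$ we have $v_*=0$.
\end{proof}

The proof gives $G_n(t)-G_n(1)\le o(1)$ for each $t<1$. Now $g(tq)-g(q)$ is nonnegative, and it is at least $c(1-t)^{3/4}$ if $\delta(q)\le c(1-t)$. The term with $h$ changes by $O(1-t)$. Therefore
\[
 \limsup_n\PP\bigl(\delta(q_{I-1})\le c(1-t)\bigr)\le C(1-t)^{1/4}.
\]
Together with $\EE(\delta(q_{I-1})\mid\mcf_I)\le\delta(q_I)$ and Markov's inequality, this shows that
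\begin{equation}\label{eq:tight}
 \lambda(q_{I-1})\text{ and }\lambda(q_I)\text{ are bounded in probability.}
\end{equation}

\subsection{The local slope}

We follow the slope down to the level $i_*=\lceil\exp(L^{1/3})\rceil$. This number exceeds every power of $L$, while $\log i_*=o(\sqrt L)$.

\begin{proposition}\label{prop:clt}
With probability tending to one, $\delta(q_{i_*})\ge N^{-2}$ and $\delta(q_{i_*-1})\ge\delta(q_{i_*})/2$. For every $t$,
\[
 \PP\Bigl(\lambda(q_{i_*})\le-\tfrac53L+t\sqrt{\tfrac83L}\ \Bigm|\ \mcf_I\Bigr)\longrightarrow\Phi(t)\quad\text{in probability.}
\]
\end{proposition}
\begin{proof}
Sums run over $i_*\le j<I$, in decreasing order. We measure $V_j$ and $D_j$ in the norm $|\cdot|_{q_j}$ and omit the subscript.

\emph{Step 1: stopping.} Let $b(j)$ be the minimum of $I$ and the smallest power of two exceeding $j$, so that $j<b(j)\le2j$. Let $\chi_j$ be the indicator of the event that, for every $l$ with $j\le l<I$,
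\begin{enumerate}[label=\roman*)]
\item $\delta(q_{b(l)})\ge N^{-2}$;
\item $g(q_l)\ge l^{-1/8}g(q_{b(l)})$;
\item the variable $\negl$ in Proposition~\ref{prop:block}\,b), for the square of $\mcb_l$ containing $X$, is at most $1/N$.
\end{enumerate}
Then $\chi_j$ is $\mcf_j$-measurable. Apply Proposition~\ref{prop:deficit} at a level $b$, divide by $g(q_b)$ on the event $\delta(q_b)\ge N^{-2}$, and take expectations. On this event $g(q_b)\ge cN^{-3/2}$, so ii) gives
\[
 \sum_{j:\,b(j)=b}\EE\,\chi_j\,\omega(|D_j|)\le CL^3b^{-3/8}.
\]
Summing over the values of $b$, we obtain
\begin{equation}\label{eq:theta}
 \theta_n:=\sum_j\EE\,\chi_j\,\omega(|D_j|)\le CL^3i_*^{-3/8},
\end{equation}
which is smaller than every negative power of $L$.

\emph{Step 2: removing the $D_j$.} Put
\[
 Z_j=\chi_j\bigl(\nabla\lambda(q_j)\cdot V_j+\tfrac12V_j\cdot D^2\lambda(q_j)V_j\bigr).
\]
By \eqref{eq:theta}, $\sum_j\chi_j|D_j|^2\le\sqrt{\theta_n}$ with probability tending to one. On this event Lemma~\ref{lem:g}\,b) gives, whenever $\chi_j=1$,
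\[
 \lambda(q_{j-1})-\lambda(q_j)=Z_j+\nabla\lambda(q_j)\cdot D_j+O\bigl(|V_j|^3+|V_j||D_j|+|D_j|^2\bigr).
\]
The remainders sum to $o(1)$, because $\sum|V_j|^3\le CL^3i_*^{-1/2}$ and $\sum|V_j|^2\le CL^3$. The terms $\chi_j\nabla\lambda(q_j)\cdot D_j$ are martingale differences. By Davis' inequality, their largest absolute partial sum has expectation at most $C\,\EE(\sum\chi_j|D_j|^2)^{1/2}\le C(\sqrt{\theta_n}+\theta_n)$. Hence, with probability tending to one and uniformly over all $j$ with $\chi_j=1$,
\begin{equation}\label{eq:ito}
 \lambda(q_{j-1})=\lambda(q_{I-1})+\sum_{l=j}^{I-1}Z_l+o(1).
\end{equation}

\emph{Step 3: drift and variance.} We have $|Z_j|\le CLj^{-1/2}$. By iii), Proposition~\ref{prop:block}\,b) and Lemma~\ref{lem:g}\,c),
\begin{equation}\label{eq:moments}
 \EE(Z_j\mid\mcf_j)=\frac{\chi_j}j\bigl(-5+O(e_j)\bigr),\qquad \Var(Z_j\mid\mcf_j)=\frac{\chi_j}j\bigl(8+O(e_j)\bigr),
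\end{equation}
where $e_j=g(q_j)+L^3j^{-1/2}$. We claim that
\begin{equation}\label{eq:occupation}
 \sum_j\EE\,\chi_je_j/j\le C .
\end{equation}
Indeed, \eqref{eq:psi2} with $V=0$ and the martingale property give $\sum_j\EE\,g(q_j)\,\omega(|V_j+D_j|)\le Cg(0)$. We also have $|V_j|^2\le C\omega(|V_j+D_j|)+C\omega(|D_j|)$, and $\EE(|V_j|^2\mid\mcf_j)\ge1/j$ if $\chi_j=1$. Together with \eqref{eq:theta}, this proves the claim.

\emph{Step 4: stopping is unlikely.} Condition iii) holds at all levels with probability tending to one. By \eqref{eq:moments}, \eqref{eq:occupation} and Doob's inequality, with probability tending to one all partial sums $\sum_{l\ge j}Z_l$ are at least
\[
 -5\log I-L/10\ge-1.8\,L .
\]
Over an interval $[b/2,b]$ the conditional means and variances of the $Z_l$ sum to $O(1)$. So the probability that the sum of the $Z_l$ over some subinterval exceeds $\frac1{10}\log b$ in absolute value is $O((\log b)^{-2})$. These probabilities sum to $O(1/\log i_*)$ over the values $b$ of $b(\cdot)$.

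Consider the event on which all these bounds and \eqref{eq:ito} hold, and $\lambda(q_{I-1}),\lambda(q_I)\ge-\log L$. By \eqref{eq:tight} its probability tends to one. On this event we show $\chi_j=1$ by downward induction. If $\chi_l=1$ for $j<l<I$, then \eqref{eq:ito} describes $\lambda(q_l)$ for $j\le l<I$. This gives i) at level $j$, since $-1.8\,L-\log L-1>-2L$. If $b(j)<I$, Lemma~\ref{lem:g}\,a) gives
\[
 \log\frac{g(q_j)}{g(q_{b(j)})}\ge-\frac3{40}\log b(j)-C>-\frac18\log j,
\]
which is ii). If $b(j)=I$, we use $g(q_I)\le g(0)$ and lose an additional $\log L=o(\log j)$. Thus $\PP(\chi_{i_*}=1)\to1$. The first assertion of the proposition now follows from \eqref{eq:ito}, the lower bound on the partial sums and $Z_{i_*}\to0$.

\emph{Step 5: the central limit theorem.} We have $\sum_j1/j=L/3+O(L^{1/3})$. By \eqref{eq:moments} and \eqref{eq:occupation}, the conditional means of the $Z_j$ sum to $-\frac53L+o(\sqrt L)$ and their conditional variances to $\frac83L+o(L)$, in probability. The increments are uniformly $o(1)$. The martingale central limit theorem \cite[Corollary~3.1]{HH}, together with \eqref{eq:ito} and \eqref{eq:tight}, shows that $(\lambda(q_{i_*})+\frac53L)/\sqrt{8L/3}$ is asymptotically standard normal.

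The hypotheses of that theorem remain valid after conditioning on any sequence of $\mcf_I$-measurable events with probabilities bounded away from zero. Applying this to the events where the conditional probability is above $\Phi(t)+\eta$, or below $\Phi(t)-\eta$, proves the conditional statement.
\end{proof}

\subsection{From slopes to cells}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
Let $i=i_*$, $r(x)=|x-T_n(x)|$ and $e(x)=(x-T_n(x))/r(x)$. Then $\nabla u=\kappa e$ a.e.\ in $\Lambda$. For $B\in\mcb_i$ put $q=[\nabla u]_B$, $\delta=\delta(q)$ and $\ell=\delta^{-1/4}$. We show that with probability tending to one, for the square containing $X$,
\begin{equation}\label{eq:length}
 |\nabla u(X)-q|\le i\,\ell^{-2}\qquad\text{and}\qquad \ell/i\le r(X)\le2i^2\ell .
\end{equation}
By Proposition~\ref{prop:clt} we may restrict attention to squares with $N^{-2}\le\delta\le1/2$.

The first inequality fails on at most the fraction $i^{-2}$ of $B$, by \eqref{eq:slope}. A point $x\in B$ that satisfies it and has $r(x)\le\ell/i$ lies in a sector with apex $T_n(x)$, axis $q$, radius $\ell/i$ and angle $Ci\ell^{-2}$. Such a sector has area $O(1/i)$. The expected number of sample points in $2B$ is $O(|B|)$. This proves the lower bound for $r(X)$.

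For the upper bound put $R=i^2\ell\le N$. Let $v=\vartheta_{i-1}*u$, and let $\tilde v$ be obtained from $v$ by Lemma~\ref{lem:glue}. Since $T_n$ maps $(\varrho+\eps_nh)\,dx$ to $\sum_j\delta_{Y_j}$,
\[
 \xi'(u-\tilde v)=\int_\Lambda\int_0^{r(x)}\bigl(\kappa-e(x)\cdot\nabla\tilde v(x-te(x))\bigr)\,dt\ (\varrho+\eps_nh)(x)\,dx .
\]
The integrand is nonnegative. We keep only $t\le R$ and those $x\in B$ with $r(x)\ge2R$ and $\dist(x,\partial B)>N$. On this set the map $x\mapsto x-te(x)$ preserves cells, is injective up to null sets, and has Jacobian $1-t/r(x)\ge1/2$. By Lemma~\ref{lem:glue} we may therefore replace $\nabla\tilde v$ by $\nabla v$, at the cost $|B|\,\negl$. Since $\nabla v$ varies negligibly over distance $N$, we obtain from \eqref{eq:transfer} that
\[
 R\,\bigl[\one_{\{r\ge2R\}}(\kappa-|\nabla v|)\bigr]_B\le C\bigl(S_i(u,B)-S_i(v,B)\bigr)+\negl\le Ci^{3/2}\delta^{3/4}+\negl .
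\]
In the last step we used Proposition~\ref{prop:two}\,a) for $u$, and \eqref{eq:rough} and Lemma~\ref{lem:crude}\,a) for $v$. Thus
\[
 \bigl|\{x\in B:\ r(x)\ge2R,\ \kappa-|\nabla v(x)|\ge\delta/12\}\bigr|\le(Ci^{-1/2}+\negl)\,|B| .
\]
It remains to see that $\kappa-|\nabla v(X)|\ge\delta/12$ with probability tending to one. Let $A$ be the set where $\delta(q_{i-1}(u))<\delta(q_i(u))/2$. By Proposition~\ref{prop:clt}, $\PP(X\in A)\to0$, and so $\vartheta_{i-1}*\one_A(X)\le1/2$ with probability tending to one. On $B\setminus A$ we have $\kappa-|q_{i-1}(u)|\ge\delta/5$. The required bound follows from \eqref{eq:moll}, and \eqref{eq:length} is proved.

By \eqref{eq:length}, $\log r(X)=-\frac14\lambda(q_{i_*})+O(L^{1/3})$ with probability tending to one. Proposition~\ref{prop:clt} then yields
\[
 \PP\bigl(\log r(X)\le\tfrac5{12}L+t\sqrt{L/6}\bigm|\mcf_I\bigr)\longrightarrow\Phi(t)
\]
in probability. The dilated $\mu_n$ has density $\bar\varrho+o(1)$ with respect to the law of $X$, and $\bar\varrho(X)$ is bounded and $\mcf_I$-measurable. Multiplying by it and integrating over $X$ proves~a).

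For b), we have $\ell=N^{5/12+o(1)}$ in probability and $i=N^{o(1)}$. By \eqref{eq:length}, the component of $X-T_n(X)$ along $q$ is at most $2i^2\ell=N^{5/12+o(1)}$. The orthogonal component is at most $Ci^3/\ell=N^{-5/12+o(1)}$. With probability tending to one, $X$ and $T_n(X)$ lie in the same square of $\mcb_i$. Attach to each $Y_j$ the rectangle of the stated size whose long axis is the mean slope of the square containing $Y_j$. Then the total mass that lies outside the rectangle of its own site tends to zero in probability. Markov's inequality over the $n$ cells gives b).
\end{proof}

\section{Discussion and outlook}
\label{sec:discussion}

We have described the bulk of a typical cell of the planar goodness-of-fit partition, for positive Lipschitz densities on the square. The limit law in Theorem~\ref{thm:cells} depends neither on $\varrho$ nor on $h$. For very large samples, elongation alone is therefore no evidence against the posited density. The weights $w_j=-U_n(Y_j)$ do respond to a misspecification of order $\eps_n$. By Theorem~\ref{thm:cost} they approximate $-v_*(Y_j)$, and since $\nabla g(0)=0$, the function $v_*$ vanishes only if $h=0$ a.e.

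The following questions remain open.
\begin{itemize}
\item Theorem~\ref{thm:cells}\,b) leaves out a small fraction of the mass of each cell, so it does not exclude long spikes of very small area. We expect the diameter of a typical cell to obey the same limit law, but we have not proved this.

\item Size-biasing the log-normal law suggests that the cost is carried by mass that travels the distance $n^{-1/2}(\log n)^{7/12+o(1)}$. A proof would require moderate deviation estimates.

\item The formal dual of the problem in Theorem~\ref{thm:cost} is a flow problem of Beckmann's type \cite{Beckmann}, with the strictly convex cost $\max_q(q\cdot\sigma+\sqrt\varrho\,g(q))$ in place of $|\sigma|$. This suggests that sampling acts like congestion and bends the flow lines. A slight bending is reported in \cite[Section~6.1]{HS} for a discretization by $K$-means, which our theorems do not cover.

\item It would be interesting to treat two samples, and densities that vanish or have unbounded support. For the use of these partitions in practice one would also like to have finite-sample corrections to \eqref{eq:intro}.
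\end{itemize}

\section*{Appendix: Formulae for the function $g$}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
The substitution $z(s)=s\,y(s^2)$ turns \eqref{eq:ode} into $ty'=\frac12(t+1/y-y)$ with $y(0)=1$. At $(t,y)=(0,1)$ the right hand side vanishes and has $y$-derivative $-1$, which is not a positive integer. The theorem of Briot and Bouquet \cite[Chapter~11]{Hille} therefore gives a unique analytic solution near $0$. Since $z$ is increasing, it extends to all $s>0$, and $z\ge s^3/3$.

The function $r$ in \eqref{eq:gdef} satisfies $r'=rs/z^2$ and increases from $0$ to $1$. Near $0$ it is $s$ times a positive analytic function of $s^2$. Hence $g=r/z$ is an analytic function of $r^2$ there. Differentiating gives
\[
 \frac{dg}{ds}=\frac{rs}{z^3}-\frac r{z^2}\Bigl(s^2+\frac sz\Bigr)=-s\,\frac{dr}{ds},
\]
so $dg/dr=-s$. The eigenvalues of $H$ are thus $ds/dr=z^2/(rs)$ and $s/r$. They are positive, also in the limit $s\to0$, and their product is $z^2/r^2=g^{-2}$.

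For the boundary behavior write $\tau=1/s$ and $z=s^3/3+b$. Since $0\le db/ds\le3/s^2$, the function $b$ has a finite limit as $s\to\infty$. It solves $db/d\tau=-(1/3+\tau^3b)^{-1}$, and so it is analytic at $\tau=0$. It follows that
\[
 \delta=\tfrac92\tau^4\bigl(1+O(\tau^3)\bigr)\qquad\text{and}\qquad g=3\tau^3\bigl(1+O(\tau^3)\bigr)
\]
are analytic in $\tau$. Hence $g(q)=\gamma(\delta(q))$, where for small $\delta$ the function $\gamma$ is a convergent power series in $\delta^{1/4}$ of the form $c\,\delta^{3/4}+O(\delta^{3/2})$. In particular $g\asymp\delta^{3/4}$, $g$ is H\"older continuous, and $\gamma^{(k)}(\delta)=O(\delta^{3/4-k})$ for $k\le3$. From $H=2\gamma'\,\mathrm{Id}-4\gamma''qq^\top$ we get
\[
 \frac Hg=\frac{3+O(g)}{2\delta}\,\mathrm{Id}+\frac{3+O(g)}{4\delta^2}\,qq^\top .
\]
This proves a) near the unit circle. Elsewhere it holds by compactness.

By a), the first two derivatives of $\delta$ in direction $\zeta$ are $-2q\cdot\zeta=O(\delta|\zeta|_q)$ and $-2|\zeta|^2=O(\delta|\zeta|_q^2)$, and the third vanishes. The chain rule gives the derivative bounds in b), and the bound on $\delta(q+\zeta)/\delta(q)$ follows as well. The equivalence of the norms follows from a) and $|\zeta\cdot\zeta'|\le C\delta|\zeta|_q|\zeta'|_q$.

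Finally, the radial and tangential eigenvalues of $\Sigma$ are $\frac23\delta^2(1+O(g))$ and $\frac13\delta(1+O(g))$. Since $\nabla\lambda=-2q/\delta$ and $D^2\lambda=-2\,\mathrm{Id}/\delta-4qq^\top/\delta^2$, we obtain
\[
 \nabla\lambda\cdot\Sigma\nabla\lambda=\tfrac83+O(g),\qquad \tfrac12\tr(\Sigma D^2\lambda)=-\tfrac13-\tfrac43+O(g),
\]
which is c).
\end{proof}

\end{document}
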